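\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\tb}{\tilde{b}}
\newcommand{\ts}{\tilde{\sigma}_{\min}}

\begin{document}

\title{A Short Convergence Proof for Relaxed Greedy Randomized Kaczmarz on Doubly-Noisy Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zeng and Zhang stated error estimates for the relaxed greedy randomized Kaczmarz (RGRK) method, with and without signal averaging, on $m\times n$ systems whose matrix and right-hand side are both noisy. We prove their RGRK estimate for all $m>n$ by expanding two squares and bounding one inner product. The proof does not use the sampling probabilities. It gives the same contraction factor on every run, with a noise term smaller by a factor of at least $m-n$. For $2\le m\le n$ the stated estimate is false. The $O(1/N)$ estimate for the average of $N$ measurements then follows from a variance computation, subject to two corrections whose need we show by examples.
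\end{abstract}

\section{Introduction}

Let $Ax=b$ be a consistent linear system with $A\in\R^{m\times n}$, and let $\hat x=A^\dagger b$. In the doubly-noisy setting, $\hat x$ has to be approximated from
\begin{equation}\label{eq:system}
\tA x\approx\tb,\qquad \tA=A+E,\quad \tb=b+\varepsilon .
\end{equation}
A Kaczmarz method projects the iterate $x_k$ onto one equation of \eqref{eq:system} at a time. The relaxed greedy randomized Kaczmarz (RGRK) method of Bai and Wu \cite{BW2} draws this equation from those with a large residual, using a threshold with a parameter $\theta\in[0,1]$.

Zhang, Zeng and Zhang \cite{ZZZ} studied RGRK on \eqref{eq:system}. To state their results, let $\ta_i^T$ be the rows of $\tA$ and put
\[
e_k=x_k-\hat x,\qquad \eta=\tA\hat x-\tb=E\hat x-\varepsilon,\qquad
\alpha=\min_i\|\ta_i\|^2,\qquad \gamma=\|\tA\|_F^2-\alpha,
\]
\[
w_0=\frac1{\|\tA\|_F^2},\qquad w_k=\frac\theta\gamma+\frac{1-\theta}{\|\tA\|_F^2}\quad(k\ge1).
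\]
Their basic result \cite[Theorem 3.1]{ZZZ} asserts that, for every $x_0$ and every $k\ge0$,
\begin{equation}\label{eq:claim1}
\E\|e_{k+1}\|^2\le\bigl(1-w_k\ts^2(\tA)\bigr)\E\|e_k\|^2
+\frac{\|\eta\|^2}{\bigl(\|\tA\|_F-\gamma/\|\tA\|_F\bigr)^2},
\end{equation}
where $\ts(\tA)$ is the least singular value of any row submatrix of $\tA$. They then run RGRK on the averages $\bar A,\bar b$ of $N$ independent measurements with unit rows and total variances $\sigma_E^2,\sigma_\varepsilon^2$. For this method, called RGRK with signal averaging (RGRK-SA), \cite[Theorem 4.1]{ZZZ} asserts that
\begin{equation}\label{eq:claim2}
\E\|e_{k+1}\|^2\le\bigl(1-\omega_k\,\E\ts^2(\bar A)\bigr)\E\|e_k\|^2+\frac{mV}{N},
\qquad V=\sigma_E^2\|\hat x\|^2+\sigma_\varepsilon^2,
\end{equation}
where $\omega_0=1/m$ and $\omega_k=\theta/(m-1)+(1-\theta)/m$ for $k\ge1$.

The argument in \cite{ZZZ} splits the expected error into a progress term and a noise term, and estimates each as a sum weighted by the sampling probabilities. It also has a gap. Display (3.7) there uses $\|\tA_{\mathcal U_k}e_k\|\ge\ts(\tA)\|e_k\|$ for the set $\mathcal U_k$ of candidate rows, although $\tA_{\mathcal U_k}$ has a kernel whenever $|\mathcal U_k|<n$. In fact, neither \eqref{eq:claim1} nor \eqref{eq:claim2} is true in the full generality stated.

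We give a shorter argument that avoids both the weighted sums and this step. We expand $\|e_{k+1}\|^2+c\|\tA e_k\|^2$ for a suitable $c$ and collect the two terms that are linear in the noise into one inner product. The greedy threshold makes these terms partly cancel, and the Cauchy--Schwarz inequality finishes the estimate.

\subsection{Contributions}
\begin{enumerate}[(i)]
\item We prove \eqref{eq:claim1} for all $m>n$, with no condition on the rank, the initial point or the size of the noise. The bound holds on every run, and its noise term is smaller by a factor of at least $m-n$ (see Theorem \ref{th:main}). For every other pair of dimensions, \eqref{eq:claim1} has a counterexample (see Proposition \ref{prop:dim}).
\item We deduce \eqref{eq:claim2} for $m>n$ with two corrections: the averaged rows must not be too short, and the random contraction factor must stay inside the expectation (see Theorem \ref{th:sa}). Without either correction the statement is false (see Proposition \ref{prop:sa}).
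\end{enumerate}

\subsection{Organization}
Section \ref{sec:related} credits earlier work and fixes notation. The proof for RGRK is in Section \ref{sec:rgrk}, and Section \ref{sec:sa} applies it to averaged data. Section \ref{sec:examples} gives the counterexamples and Section \ref{sec:end} concludes. An appendix, not needed for these results, treats another possible reading of $\ts$.

\section{The related work}\label{sec:related}

\subsection{The greedy sampling rules}
Strohmer and Vershynin \cite{SV} proved linear convergence in expectation when rows are sampled according to their squared norms. The greedy randomized rule and its relaxation are due to Bai and Wu \cite{BW1,BW2}. So is the threshold bound \eqref{eq:threshold}, whose short proof we repeat. Su, Han, Zeng and Xie \cite{SHZX} observed that such a bound holds for every candidate row, so that convergence on consistent systems is deterministic. We use their observation in the presence of noise.

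\subsection{The noisy systems}
Needell \cite{N} analyzed the randomized Kaczmarz method with a noisy right-hand side. Bergou, Boucherouite, Dutta, Li and Ma \cite{BBDLM} allowed a noisy matrix and expressed the horizon through the single vector $\eta$. Gan and Wu \cite{GW} treat extended, block and sketch-and-project variants. In these analyses the sampling does not depend on the iterate.

For greedy rules, a noisy right-hand side is considered in \cite{BW1} and by Haddock and Needell \cite{HN}, whose argument is the closest to ours. For unit rows and the maximal residual rule, they use the same expansion of $\|e_{k+1}\|^2$. They bound the two cross terms separately and obtain the factor $1-\sigma_{\min}^2/(4m)$ while the residual dominates the noise. The step we add is to combine the cross terms before estimating them. This gives the constants in \eqref{eq:claim1} even for $m=n+1$.

\subsection{Notation}
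Vector norms are Euclidean, and $B_I$ is the submatrix of $B$ with rows indexed by $I$. For a $p\times n$ matrix $B$, $\sigma_{\min}(B)$ is the smallest of its $\min\{p,n\}$ singular values, and
\[
\ts(B)=\min\{\sigma_{\min}(B_I): B_I\ne0\}.
\]
Other conventions are covered by Remark \ref{rem:main}(iii). We assume that $m\ge2$ and that $\tA$ has no zero row, as is needed for the method and for $w_k$ to be defined. Then $\alpha\le\gamma<\|\tA\|_F^2$, so that
\begin{equation}\label{eq:constants}
w_k\le\frac1\gamma\le\frac1\alpha,\qquad
\frac1{\bigl(\|\tA\|_F-\gamma/\|\tA\|_F\bigr)^2}=\frac{\|\tA\|_F^2}{\alpha^2}\ge\frac m\alpha .
\end{equation}

\section{The RGRK method on doubly-noisy systems}\label{sec:rgrk}

Starting from any $x_0\in\R^n$, step $k$ of RGRK computes the residual $r=\tA x_k-\tb$ and
\[
\mu_k=\theta\max_j\frac{r_j^2}{\|\ta_j\|^2}+(1-\theta)\frac{\|r\|^2}{\|\tA\|_F^2},
\qquad
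\mathcal U_k=\Bigl\{j:\frac{r_j^2}{\|\ta_j\|^2}\ge\mu_k\Bigr\}.
\]
It draws $i=i_k\in\mathcal U_k$ with probability proportional to $r_i^2$ and sets
\[
x_{k+1}=x_k-\frac{r_i}{\|\ta_i\|^2}\,\ta_i .
\]
If $r=0$, any index may be taken and $x_{k+1}=x_k$. The next two results hold for every choice of $i_k\in\mathcal U_k$.

\begin{lemma}\label{lem:step}
For every $k\ge0$ and every $\delta\in(0,1]$,
\[
\|e_{k+1}\|^2\le\|e_k\|^2-(1-\delta)w_k\|\tA e_k\|^2+\frac{\|\eta\|^2}{\delta\alpha}.
\]
\end{lemma}

\begin{proof}
Let $d=|r_i|/\|\ta_i\|$ be the length of the step and let $D=\max_j r_j^2/\|\ta_j\|^2$. Summing $r_j^2\le D\|\ta_j\|^2$ gives $\|r\|^2\le D\|\tA\|_F^2$. For $k\ge1$ we may omit $r_{i_{k-1}}=0$ from the sum, so $\|r\|^2\le D\gamma$. Hence
\begin{equation}\label{eq:threshold}
w_k\|r\|^2\le\mu_k\le d^2 .
\end{equation}

Put $c=(1-\delta)w_k$, and let $g\in\R^m$ have $i$-th entry $r_i/\|\ta_i\|^2$ and all other entries zero. Then $e_{k+1}=e_k-\tA^Tg$, $\tA e_k=r-\eta$ and $\langle g,r\rangle=\|\tA^Tg\|^2=d^2$. Expanding the squares gives
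\begin{equation}\label{eq:identity}
\|e_{k+1}\|^2-\|e_k\|^2+c\|\tA e_k\|^2
=c\|r\|^2-d^2+2\langle g-cr,\eta\rangle+c\|\eta\|^2 .
\end{equation}
Since $c\|r\|^2\le d^2$, we have $\|g-cr\|^2=\|g\|^2-2cd^2+c^2\|r\|^2\le(1/\alpha-c)d^2$, where $1/\alpha-c\ge0$ by \eqref{eq:constants}. The Cauchy--Schwarz inequality and $2uv\le\delta u^2+v^2/\delta$ now give
\begin{equation}\label{eq:cross}
2\langle g-cr,\eta\rangle+c\|\eta\|^2
\le\delta d^2+\frac{1/\alpha-c}{\delta}\|\eta\|^2+c\|\eta\|^2
\le\delta d^2+\frac{\|\eta\|^2}{\delta\alpha}.
\end{equation}
Insert this into \eqref{eq:identity} and use $c\|r\|^2-d^2\le-\delta d^2$, which follows from \eqref{eq:threshold}.
\end{proof}

\begin{theorem}\label{th:main}
Let $m>n$. For every $x_0\in\R^n$, $\theta\in[0,1]$ and $k\ge0$, every run of RGRK satisfies
\begin{equation}\label{eq:main}
\|e_{k+1}\|^2\le\bigl(1-w_k\ts^2(\tA)\bigr)\|e_k\|^2+\frac{m}{m-n}\cdot\frac{\|\eta\|^2}{\alpha}.
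\end{equation}
In particular, \eqref{eq:claim1} holds, even with its last term divided by $m-n$.
\end{theorem}

\begin{proof}
Let $I$ index $n$ entries of $\tA e_k$ of smallest absolute value. Since $\tA_I$ is square,
\[
\ts^2(\tA)\|e_k\|^2\le\|\tA_Ie_k\|^2\le\frac nm\|\tA e_k\|^2 .
\]
So Lemma \ref{lem:step} with $\delta=1-n/m$ gives \eqref{eq:main}. For the last assertion, take expectations and use \eqref{eq:constants}.
\end{proof}

\begin{remark}\label{rem:main}
\begin{enumerate}[(i)]
\item Lemma \ref{lem:step} with $\delta=1/m$ gives \eqref{eq:claim1} with $(1-1/m)\sigma_{\min}^2(\tA)$ in place of $\ts^2(\tA)$. This holds for all $m\ge n$. It also holds for $m<n$ if $e_0$, and hence every $e_k$, lies in the row space of $\tA$. It is a substitute for \eqref{eq:claim1} in the dimensions where that estimate fails.
\item If $\eta=0$, letting $\delta\to0$ in Lemma \ref{lem:step} recovers the noiseless rate of \cite{BW2}.
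\item If $\sigma_{\min}(B)$ is read as $\min_{\|x\|=1}\|Bx\|$, nothing changes for $n=1$. For $n\ge2$ one gets $\ts(\tA)=0$, and \eqref{eq:claim1} follows from the case $\delta=1$ of Lemma \ref{lem:step}. The reading as the smallest nonzero singular value is treated in Appendix \ref{app}.
\end{enumerate}
\end{remark}

\subsection{Multiplicative noise}
The noise entered the proof only through $\eta=\tA\hat x-\tb$. Theorem \ref{th:main} therefore applies to $\tA=(I_m+E)A(I_n+F)$, with $\eta=(EA+AF+EAF)\hat x-\varepsilon$. This gives \cite[Lemma 3.1]{ZZZ} for $m>n$.

\section{The RGRK method on averaged measurements}\label{sec:sa}

We use the measurement model of \cite{ZZZ}.

\begin{assumption}\label{as}
The system $Ax=b$ is consistent. The measurements $A^j=A+E^j$ and $b^j=b+\varepsilon^j$, $1\le j\le N$, are mutually independent, and their laws do not depend on $j$. Every row of $A^j$ is a unit vector, and
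\[
\E E^j=0,\qquad \E\varepsilon^j=0,\qquad \E\|E^j\|_F^2=\sigma_E^2,\qquad \E\|\varepsilon^j\|^2=\sigma_\varepsilon^2 .
\]
\end{assumption}

RGRK-SA is RGRK applied to $\bar A=\frac1N\sum_jA^j$ and $\bar b=\frac1N\sum_jb^j$ from a fixed $x_0$. In this section $\alpha$, $\gamma$, $w_k$ and $\eta$ refer to these averages. The rows $\bar a_i$ of $\bar A$ have norm at most $1$, so $\|\bar A\|_F^2\le m$ and $\gamma\le m-1$. Also $N\eta=\sum_jE^j\hat x-\sum_j\varepsilon^j$ is a sum of independent centered vectors. Therefore
\begin{equation}\label{eq:variance}
w_k\ge\omega_k\ge\frac1m,\qquad
\E\|\eta\|^2=\frac{\E\|E^1\hat x\|^2+\sigma_\varepsilon^2}{N}\le\frac VN .
\end{equation}

\begin{theorem}\label{th:sa}
Let $m>n$ and let Assumption \ref{as} hold. Suppose that $\min_i\|\bar a_i\|^2\ge\beta$ almost surely, for a constant $\beta>0$. Then for every $x_0\in\R^n$, $\theta\in[0,1]$ and $k\ge0$,
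\begin{equation}\label{eq:sa}
\E\|e_{k+1}\|^2\le\E\Bigl[\bigl(1-\omega_k\ts^2(\bar A)\bigr)\|e_k\|^2\Bigr]
+\frac1{\beta(m-n)}\cdot\frac{mV}{N}.
\end{equation}
\end{theorem}

\begin{proof}
Apply \eqref{eq:main} to each realization of $(\bar A,\bar b)$, take expectations, and use \eqref{eq:variance}.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The noise term in \eqref{eq:sa} is at most the one in \eqref{eq:claim2} as soon as $\beta\ge1/(m-n)$. The proof in \cite{ZZZ} treats the averaged rows as unit vectors, which is the case $\beta=1$.
\item The expectation on the right of \eqref{eq:sa} factors as in \eqref{eq:claim2} when $k=0$ or when $\ts(\bar A)$ is not random. In general it does not, because $x_k$ depends on $\bar A$.
\end{enumerate}
\end{remark}

The conclusion drawn from \eqref{eq:claim2} in \cite{ZZZ} is linear convergence down to a squared error of order $1/N$. On an event of high probability this needs no hypothesis on the averaged rows.

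\begin{corollary}
Let Assumption \ref{as} hold, and let $A$ have rank $n$ and nonzero rows $a_i^T$. Put $\kappa=\frac12\min\{\sigma_{\min}(A),\min_i\|a_i\|\}$. The event $G=\{\|\bar A-A\|_F\le\kappa\}$ has probability at least $1-\sigma_E^2/(\kappa^2N)$, and
\[
\E\bigl[\mathbf 1_G\|e_k\|^2\bigr]\le\Bigl(1-\frac{\kappa^2}{2m}\Bigr)^k\|e_0\|^2+\frac{4mV}{\kappa^4N}.
\]
\end{corollary}

\begin{proof}
The probability bound is Markov's inequality, since $\E\|\bar A-A\|_F^2=\sigma_E^2/N$. On $G$, the triangle inequality gives $\|\bar Ae_k\|\ge\kappa\|e_k\|$ and $\alpha\ge\kappa^2$. Lemma \ref{lem:step} with $\delta=1/2$ then gives $\|e_{k+1}\|^2\le(1-\frac{\kappa^2}{2m})\|e_k\|^2+2\|\eta\|^2/\kappa^2$. Iterate, sum the geometric series and use \eqref{eq:variance}.
\end{proof}

\section{Counterexamples}\label{sec:examples}

We show that each restriction we have placed on the statements of \cite{ZZZ} is needed.

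\subsection{The effect of the dimensions}

\begin{proposition}\label{prop:dim}
For all $2\le m\le n$ and $\theta\in[0,1]$, there are data for which \eqref{eq:claim1} fails. This remains so if its last term is multiplied by any constant.
\end{proposition}

\begin{proof}
Take $A=\tA=[\,I_m\ \ 0\,]$, $b=0$ and $\tb=(-2,0,\ldots,0)^T$. Then $\hat x=0$, $\ts(\tA)=1$, $w_0=1/m$, and the last term of \eqref{eq:claim1} is $4m$. For $t>0$, let $x_0$ have first $m$ entries $t-1,t,\ldots,t$ and all others zero. The residual is $(t+1,t,\ldots,t)^T$, so $\mu_0>t^2$ and $\mathcal U_0=\{1\}$. The step replaces the first entry of $x_0$ by $-2$. Hence
\[
\|e_1\|^2-\Bigl(1-\frac1m\Bigr)\|e_0\|^2=4+\Bigl(1-\frac1m\Bigr)(2t-1),
\]
which is unbounded in $t$.
\end{proof}

\subsection{The effect of a random matrix}

\begin{proposition}\label{prop:sa}
Under Assumption \ref{as} and with $m>n$, estimate \eqref{eq:claim2} can fail
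\begin{enumerate}[(i)]
\item at $k=0$, where the expectation in \eqref{eq:sa} factors;
\item when all rows of $\bar A$ are unit vectors.
\end{enumerate}
\end{proposition}

\begin{proof}
In both examples $A=\E A^1$ and $b=0$, so $\hat x=0$.

(i) Let $m=2$, $n=1$, $N=3$, $\theta=1$ and $x_0=0$. Let all entries of the measurements be independent signs. Those of $A^j$ equal $1$ with probability $2/3$, and those of $b^j$ with probability $1/2$. Then $V=2$, and the right side of \eqref{eq:claim2} at $k=0$ is $4/3$. On the other hand, $x_1^2=\max_i\bar b_i^2/\bar a_i^2$. The value $|\bar a_1|$ is $1$ with probability $1/3$ and is $1/3$ otherwise. Thus
\[
\E x_1^2\ge\E\bar b_1^2\cdot\E\bar a_1^{-2}=\frac13\Bigl(\frac13+\frac23\cdot9\Bigr)=\frac{19}9>\frac43 .
\]

(ii) Let $m=3$, $n=2$, $N=1$, $b^1=0$ and $x_0=(0,1)^T$, so that $V=0$. Let $A^1$ have rows
\[
(1,0),\qquad(\cos\phi,\sin\phi),\qquad(\cos\psi,-\sin\psi),
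\]
with $\phi,\psi$ independent and uniform on $\{\pi/3,\,1/10\}$. If $\phi=\psi=\pi/3$, distinct rows have inner product $\pm1/2$ and $\ts^2(\bar A)=1/2$. So $\E\ts^2(\bar A)\ge1/8$, and \eqref{eq:claim2} would give $\E\|x_k\|^2\le(23/24)^k$ for all $k$.

If $\phi=\psi=1/10$, the equations define three lines through the origin at mutual angles at most $1/5$, and $x_0$ lies on the first. Each step projects from one of these lines onto another, so it multiplies $\|x_k\|^2$ by at least $\cos^2(1/5)\ge24/25$. Hence $\E\|x_k\|^2\ge\frac14(24/25)^k$, which exceeds $(23/24)^k$ for large $k$.
\end{proof}

\section{Conclusions}\label{sec:end}

The behavior of RGRK under noise follows from one deterministic inequality, Lemma \ref{lem:step}, which uses only that the chosen row passes the greedy threshold. It gives the RGRK estimate of \cite{ZZZ} in all dimensions where that estimate is true, on every run and with a noise term that is never larger. The corrected estimate for signal averaging needs only the variance of a sample mean in addition.

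\appendix
\section{The smallest nonzero singular value}\label{app}

Some authors, such as those of \cite{BBDLM,SHZX}, write $\sigma_{\min}$ for the smallest nonzero singular value. Let $\tau$ be the resulting value of $\ts(\tA)$. The examples of Section \ref{sec:examples} are unaffected. For $m>n$, $\tau$ differs from $\ts(\tA)$ only if some $n$ rows of $\tA$ are dependent. If $\tA$ has a kernel, then \eqref{eq:claim1} with $\tau$ cannot hold for all $x_0$, since a large kernel component of $e_0$ is never reduced. The next result includes the remaining case $m>n=\operatorname{rank}\tA$, with arbitrary $x_0$.

\begin{proposition}
If $\operatorname{rank}\tA<m$ and $e_0$ lies in the row space of $\tA$, then \eqref{eq:claim1} holds with $\tau$ in place of $\ts(\tA)$.
\end{proposition}

\begin{proof}
Every $e_k$ lies in the row space. Keep the notation of Lemma \ref{lem:step}, and let $\E_k$ be the expectation given the first $k$ steps. Put $\delta=\alpha/\|\tA\|_F^2\le1/m$ and $\Delta=\|e_{k+1}\|^2-(1-w_k\tau^2)\|e_k\|^2$. By \eqref{eq:constants}, it suffices to show $\E_k\Delta\le\|\eta\|^2/(\delta\alpha)$. If $m=2$, the row space is a line and $\|e_{k+1}\|^2=\eta_i^2/\|\ta_i\|^2$. This is enough, because $w_k\tau^2\le w_k\alpha\le1$.

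Let $m\ge3$, and let $C$ index the rows that lie in the span of the others, so $|C|\ge2$. Deleting a row $j\in C$ preserves the row space. Relations \eqref{eq:identity} and \eqref{eq:cross} hold for any $c\in[0,1/\alpha]$ with $c\|r\|^2\le d^2$. Applying them with $c=w_k$ to the system without row $j$ gives
\begin{equation}\label{eq:delete}
\Delta\le w_k\bigl(\|r\|^2-r_j^2\bigr)-(1-\delta)d^2+\frac{\|\eta\|^2}{\delta\alpha},
\qquad j\in C\setminus\{i\}.
\end{equation}
Let $L=\{i_{k-1}\}$ if $k\ge1$, and $L=\emptyset$ if $k=0$.

Suppose first that some $j\in C$ lies outside $\mathcal U_k\cup L$. Then $r\ne0$, so $\mathcal U_k$ is contained in the complement $J$ of $L\cup\{j\}$. It consists of the indices $l\in J$ with the largest ratios $r_l^2/\|\ta_l\|^2$. By the Cauchy--Schwarz inequality and this ordering,
\[
\E_kd^2=\frac{\sum_{l\in\mathcal U_k}r_l^4/\|\ta_l\|^2}{\|r_{\mathcal U_k}\|^2}
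\ge\frac{\|r_{\mathcal U_k}\|^2}{\|\tA_{\mathcal U_k}\|_F^2}
\ge\frac{\|r_J\|^2}{\|\tA_J\|_F^2}
=\frac{\|r\|^2-r_j^2}{\|\tA_J\|_F^2}.
\]
Moreover $w_k\|\tA_J\|_F^2\le1-\delta$, since the left side is at most $\gamma/\|\tA\|_F^2$ for $k=0$ and at most $(\gamma-\alpha)/\gamma$ for $k\ge1$. Taking $\E_k$ in \eqref{eq:delete} gives the claim.

Suppose now that $C\subset\mathcal U_k\cup L$. We bound $\Delta$ for each possible $i$. If there is $j\in C\cap\mathcal U_k$ with $j\ne i$, then $r_j^2\ge\alpha\mu_k\ge\delta\|r\|^2$, and the bound follows from \eqref{eq:delete} and \eqref{eq:threshold}. Otherwise $C=\{i,l\}$ with $l=i_{k-1}$. Every linear relation among the rows is supported on $C$, so $\ta_i$ and $\ta_l$ are parallel. Since $r_l=0$, this gives $|\ta_i^Te_k|/\|\ta_i\|=|\eta_l|/\|\ta_l\|$, and thus $d^2\le(|\eta_i|+|\eta_l|)^2/\alpha\le2\|\eta\|^2/\alpha$. Apply \eqref{eq:identity} and \eqref{eq:cross} to the full system, with $c=w_k$ and with $1$ in place of $\delta$. We get
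\[
\Delta\le d^2+\frac{\|\eta\|^2}\alpha\le\frac{3\|\eta\|^2}\alpha\le\frac{\|\eta\|^2}{\delta\alpha}.\qedhere
\]
\end{proof}

\footnotesize
\begin{thebibliography}{9}

\bibitem{BW1} Z.-Z. Bai and W.-T. Wu. On greedy randomized Kaczmarz method for solving large sparse linear systems. \emph{SIAM J. Sci. Comput.}, 40(1):A592--A606, 2018.

\bibitem{BW2} Z.-Z. Bai and W.-T. Wu. On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems. \emph{Appl. Math. Lett.}, 83:21--26, 2018.

\bibitem{BBDLM} E. H. Bergou, S. Boucherouite, A. Dutta, X. Li, and A. Ma. A note on the randomized Kaczmarz algorithm for solving doubly noisy linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 45, 2024. arXiv:2308.16904.

\bibitem{GW} Y. Gan and G. Wu. On convergence behavior of randomized Kaczmarz-type methods for solving doubly noisy linear systems. arXiv:2608.22259, 2026.

\bibitem{HN} J. Haddock and D. Needell. On Motzkin's method for inconsistent linear systems. \emph{BIT Numer. Math.}, 59:387--401, 2019. arXiv:1802.03126.

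\bibitem{N} D. Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT Numer. Math.}, 50(2):395--403, 2010.

\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15(2):262--278, 2009.

\bibitem{SHZX} Y. Su, D. Han, Y. Zeng, and J. Xie. On the convergence analysis of the greedy randomized Kaczmarz method. arXiv:2307.01988, 2023.

\bibitem{ZZZ} L. Zhang, J. Zeng, and H. Zhang. Relaxed greedy randomized Kaczmarz with signal averaging for solving doubly-noisy linear systems. arXiv:2603.29372, 2026.

\end{thebibliography}
\end{document}
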